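\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathcal P}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{A Characterization of Fast Mixing for Metropolis-Hastings\\ with Unimodal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-walk Metropolis is commonly expected to mix quickly on unimodal targets. Johndrow and Smith proved a version of this on the line. In high dimension it can fail, and we determine when it holds. For every density with convex level sets and bounded support in $\R^d$, and every Gaussian step size, the mixing time from the worst starting point lies between $B/8$ and $CB^{11}$. The constant $C$ is universal. The number $B$ is the largest of three quantities: the diameter of the support divided by the step size, the inverse of the smallest acceptance rate, and a one-dimensional barrier computed from the volumes of the level sets. No smoothness, log-concavity, drift condition or warm start is assumed. We also show that, however high the barrier, the time-averaged law of the chain reaches equilibrium in polynomial time conditionally on the value of the density. This second result allows unbounded supports. The main tool is a Lyapunov function, built by optimal transport, that does not depend on the steepness of the target.
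\end{abstract}

\noindent\textit{MSC:} 60J05. \textit{Keywords:} Metropolis-Hastings, mixing time, quasi-concave density, optimal transport.

\section{Introduction}

Slow convergence of the Metropolis-Hastings algorithm \cite{metropolis,hastings} is usually blamed on multiple modes, and a target with one mode is regarded as easy. Johndrow and Smith \cite{js} made this precise in dimension one. For a unimodal density on an interval of length $L$ that is nearly constant near its mode, they bounded the mixing time from the worst starting point by a polynomial in $L$ and the inverse step size. Their bound holds no matter how small the density is at the starting point. They also defined unimodality on $\R^d$ and proved two of their three lemmas there. The third, which brings the chain in from an arbitrary point, uses a monotone coupling and is confined to the line.

In high dimension the expectation is wrong. Let $p$ be constant on $\{|x|\le1\}$ and on $\{1<|x|\le2\}$, with mass $1/2$ on each. This density is unimodal, but a local chain started in the outer shell needs exponentially many steps to find the inner ball. So there are at least three reasons for slow mixing on a unimodal target. The chain may have far to travel, it may reject almost every proposal at some point, or it may face a barrier caused by the volumes of the level sets. Since the level sets can be any nested family of convex bodies, with arbitrary heights, one might expect many further reasons.

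We prove that there are none. The mixing time is polynomially equivalent to the largest of three numbers measuring these effects, with constants that do not depend on the dimension (Theorem \ref{ThmMain}). We also prove that one part of the expectation survives in every dimension. Even when the barrier is exponentially high, the scalar $p(X_k)$ is the only thing that converges slowly (Theorem \ref{ThmCond}).

As in \cite{js}, the difficulty is the starting point. A spectral gap gives a mixing bound from $x$ with a factor $\log(1/p(x))$, which has no upper bound in this class. To remove it, we divide the level sets into groups of nearly equal volume, so that each group fills a thin shell. For each shell we construct a Lyapunov function from a Brenier map into its interior. The function depends on the shell but not on the values of $p$ within it, and it shows that the chain crosses quickly even if $\log p$ changes by an enormous amount on the way. Consequently $\log p(X_k)$ spends almost all of its time in a subset of $\R$ of polynomial length. This length then replaces $\log(1/p(x))$ in a truncated entropy argument.

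\subsection{Related Work}

Quantitative bounds for Metropolis chains are known for log-concave targets \cite{jy,lv} and for some $s$-concave targets \cite{cdv}. More generally, they are known when the target is assumed to satisfy an isoperimetric inequality \cite{alpw,liutong,power}. The smallest acceptance rate is the key algorithmic quantity in \cite{alpw}, and \cite{power} bounds it for many steep potentials. The high-dimensional mixing bounds in these works depend on a divergence between the initial law and the target. Smooth unimodal landscapes on a lattice of fixed dimension are treated in \cite{jm}. Exponentially slow mixing on unimodal posteriors is established in \cite{bmnw}.

Our bound on the \emph{relaxation} time uses established ideas. Metropolis chains are hybrid slice samplers and can be compared with the ideal slice sampler one level set at a time \cite{ru,prsw}. The spectral gap of the ideal sampler depends only on the volumes of the level sets \cite{nrs}. The log-volume coordinate that we use is that of nested sampling \cite{skilling}. It is also known that slow chains can equilibrate conditionally, in a time governed by the initial relative entropy \cite{cwzz,lmrrw}. To our knowledge, the bounds from an arbitrary point, and hence the characterization of the mixing time, are new.

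The proof of the drift inequality combines two known devices. One is the use of a Brenier map to bound a Laplacian, as in the transport proof of the Sobolev inequality \cite{cnv} and in the evolution variational inequality for the heat flow \cite{ags}. The other is F\"ollmer's interpolation \cite{follmer} between a point mass and a conditioned Gaussian.

\section{Notation and Standing Assumptions}

Let $\mu$ be a probability measure on $\R^d$ with a Borel density $p:\R^d\to[0,\infty)$. Write $K_t=\{p>t\}$ for its level sets and $|A|$ for Lebesgue measure. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{definition}
The density $p$ is \emph{unimodal} if $K_t$ is convex for every $t\ge0$.
\end{definition}

Every density that is multivariate unimodal in the sense of \cite{js} has this property.

\begin{assumption}\label{Ass}
The density $p$ is unimodal, and $\P$ is the Metropolis kernel on $K_0$ with target $\mu$ and proposal $N(x,\epsilon^2I)$ for some $\epsilon>0$. The acceptance rate
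\[
a(x)=\E\Big[1\wedge\frac{p(x+\epsilon\xi)}{p(x)}\Big],\qquad \xi\sim N(0,I),
\]
satisfies $\alpha:=\inf_{x\in K_0}a(x)>0$.
\end{assumption}

Any other nondegenerate proposal covariance reduces to this case by a linear change of variables. The mixing time and the relaxation time are
\[
\tau=\min\Big\{n:\sup_{x\in K_0}\|\delta_x\P^n-\mu\|_{\TV}\le\tfrac14\Big\},
\qquad
\trel=\sup_\phi\frac{\Var_\mu(\phi)}{\cE(\phi)},
\]
where $\cE(\phi,\psi)=\langle(I-\P)\phi,\psi\rangle_\mu$ and $\cE(\phi)=\cE(\phi,\phi)$. If $\alpha=0$ then $\tau=\infty$, so the condition $\alpha>0$ excludes no chain with a finite mixing time.

To define the barrier, rank the points of $K_0$ by density, breaking ties by the first coordinate:
\[
v(x)=|\{y:p(y)>p(x)\}|+|\{y:p(y)=p(x),\ y_1\le x_1\}|.
\]
The map $v$ sends Lebesgue measure on $K_0$ to Lebesgue measure on $(0,|K_0|)$, and $K_t=\{v<|K_t|\}$ up to a null set. Thus $p=p^*\circ v$ almost everywhere on $K_0$, where $p^*(w)=\int_0^\infty\1\{w<|K_t|\}\,dt$ is the decreasing rearrangement of $p$.

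\begin{definition}
Let $X\sim\mu$. The \emph{barrier} $H$ of $p$ is the Poincar\'e constant of the real random variable $\log v(X)$. That is, it is the smallest $H\le\infty$ such that
\[
\Var\, g(\log v(X))\le H\,\E\big[g'(\log v(X))^2\big]
\]
for all bounded Lipschitz $g:\R\to\R$.
\end{definition}

The barrier depends only on the function $t\mapsto|K_t|$, and it is explicit up to a universal factor. The variable $\log v(X)$ has density $\rho(s)=e^sp^*(e^s)$. If $F$ is its distribution function and $s_0$ its median, Muckenhoupt's criterion \cite[Section 4.5]{bgl} gives
\begin{equation}\label{EqMuck}
H\asymp\sup_{s:\,0<F(s)<1}\ \min\{F(s),1-F(s)\}\,\Big|\int_{s_0}^s\frac{du}{\rho(u)}\Big|.
\end{equation}
Since $p^*$ is non-increasing, $v(X)$ is distributed as a uniform variable on $(0,1)$ times an independent factor. Hence $H\ge\Var\log v(X)\ge1$.

Finally, given a length $L$, we write
\begin{equation}\label{EqRW}
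R=\max\{2,L/\epsilon\},\qquad W=\log(R/\alpha)+\min\{d\log R,\ R^2\}.
\end{equation}

\section{Main Results}

\begin{theorem}\label{ThmMain}
Let Assumption \ref{Ass} hold, and let $K_0$ have diameter $L<\infty$. Then
\begin{equation}\label{EqMain}
\tfrac18\max\{R,\ \alpha^{-1},\ H\}\ \le\ \tau\ \le\ C\alpha^{-4}W^2R^2H.
\end{equation}
In particular, with $B=\max\{R,\alpha^{-1},H\}$, we have in every dimension
\[
B/8\le\tau\le CB^{11}.
\]
Moreover,
\begin{equation}\label{EqMainRel}
\tau\le C\big(\alpha^{-2}W^2\trel+\alpha^{-4}WR^2\big).
\end{equation}
\end{theorem}

The second theorem concerns the law of a uniformly chosen iterate,
\[
\bar\nu_n=\frac1n\sum_{k=0}^{n-1}\delta_x\P^k .
\]
It does not require bounded support. We write $p_\#\nu$ for the law of $p(X)$ when $X\sim\nu$.

\begin{theorem}\label{ThmCond}
Let Assumption \ref{Ass} hold. Fix $x\in K_0$ and $n\ge2$. Let $t_0\ge0$ satisfy
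\begin{equation}\label{EqTail}
\int \big(p(y)\wedge t_0\big)\,dy\le\frac{\epsilon^dp(x)}{n},
\end{equation}
and suppose that $\Theta=K_{t_0}$ has diameter at most $L<\infty$. Put
\[
\eta_n=\frac{R\,(W+\log n)}{\alpha^2\sqrt n}.
\]
Then the following hold.
\begin{enumerate}
\item There is a probability measure $\tilde\mu$, whose density is a non-decreasing function of $p$, such that $\|\bar\nu_n-\tilde\mu\|_{\TV}\le C\eta_n$.
\item $\|\bar\nu_n-\mu\|_{\TV}\le\|p_\#\bar\nu_n-p_\#\mu\|_{\TV}+C\eta_n$.
\item $\|\bar\nu_n-\mu\|_{\TV}\le C\sqrt H\,\eta_n$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 do not involve $H$. After polynomially many steps, the distance to equilibrium in $\R^d$ agrees, up to a small error, with that of the scalar $\log p(X_k)$. This supports the practice of monitoring the log-density. For bounded support one takes $t_0=0$, and the bounds are uniform in $x$. Otherwise $p(x)$ and the tails enter only through $L$. As $n\to\infty$, exponential tails allow $L=O(\log n)$. Tails of order $|y|^{-d-b}$ allow $L=O(n^{1/b})$, so that $\eta_n\to0$ when $b>2$.

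\paragraph{Targets with a small barrier.} Suppose that $p$ is log-concave, or merely has the same level-set volumes as a log-concave density. By the Brunn--Minkowski inequality, $p^*(r^d)$ is log-concave and non-increasing in $r$. So $\rho$ is log-concave, and $v(X)^{1/d}$ has a density equal to $r^{d-1}$ times a log-concave function. The first fact gives $H\le12\Var\log v(X)$ \cite{bobkov}. The second gives $\Var\log v(X)\le d^2(\log\Gamma)''(d)\le d+1$ \cite{bm}. Thus $H\le12(d+1)$.

\paragraph{The factor $R^2H$ is needed.} Take the two-level density of the introduction, with $d\ge3$ and $\epsilon\le1/d$. Then $\alpha\ge c$, $R=4/\epsilon$, and $H\asymp2^d$ by \eqref{EqMuck}. The function $\phi(x)=1\wedge d(|x|-1)_+$ has variance at least $c$. If $p_{\rm out}$ is the density on the shell, then $\cE(\phi)\le p_{\rm out}\,\epsilon^2\int|\nabla\phi|^2\le C\epsilon^2d^22^{-d}$. Since $\trel\le2\tau$ (Section \ref{SecFinal}), we get $\tau\ge cR^2H/d^2$. We do not claim that the powers of $W$ and $\alpha$, or the exponent $11$, are optimal.

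\paragraph{Convexity is needed.} Take the uniform law on the union of two unit balls with centres at distance $1$, and let $\epsilon=1/d$. The support is star-shaped, and $\alpha\ge c$, $H\le4$, $R=3d$. Yet the flow across the bisecting hyperplane is exponentially small in $d$.

\section{Proofs}

Section \ref{SecLyap} constructs the Lyapunov function. Section \ref{SecCold} uses it to approximate $\bar\nu_n$ by $\phi^2\mu$ with $\cE(\phi)$ small. Section \ref{SecGap} describes the functions for which $\cE$ is small, and Section \ref{SecFinal} combines these results.

All statements are invariant under scaling, so we take $\epsilon=1$. Let $\gamma_s$ be the $N(0,sI)$ density, $S_sf=\gamma_s*f$, and $\kappa=(2\pi)^{-d/2}$. For a convex set $A$ of positive volume, put
\[
\ell_A=S_1\1_A,\qquad G_Af=\frac{S_1(f\1_A)}{\ell_A}.
\]
Thus $G_A$ is a Gaussian step conditioned to land in $A$. We use three standard results.
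\begin{enumerate}
\item[(F1)] If $A$ is convex, then $S_s\1_A$ is log-concave \cite{prekopa}.
\item[(F2)] A log-concave probability measure $\pi$ supported on a set of diameter at most $R$ satisfies $\Var_\pi h\le CR^2\int|\nabla h|^2d\pi$ for smooth $h$ \cite{kls95,bobkov}.
\item[(F3)] Let $m$ be an everywhere positive probability density on $\R^d$, and let $D'$ be a bounded convex set of positive volume. There is a convex $\psi:\R^d\to\R$ whose gradient sends $m$ to the uniform law on $D'$. Its Alexandrov Hessian satisfies $\det\nabla^2\psi=|D'|\,m$ almost everywhere, and its distributional Laplacian is at least $\operatorname{tr}\nabla^2\psi$. This is due to Brenier and McCann; see \cite[Chapters 2 and 4]{villani}.
\end{enumerate}

We realize the chain as follows. Given $X_k$, draw $T_k$ uniformly from $(0,p(X_k))$, draw an independent proposal from $N(X_k,I)$, and accept it if it lies in $K_{T_k}$. Then
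\[
a(y)=\frac1{p(y)}\int_0^{p(y)}\ell_{K_u}(y)\,du\le\frac s{p(y)}+\ell_{K_s}(y)\qquad\text{for all }s\ge0.
\]
Taking $s=\alpha t/2$ gives
\begin{equation}\label{EqLocal}
\ell_{K_{\alpha t/2}}(y)\ge\alpha/2\qquad\text{for all }y\in K_t .
\end{equation}
Since $\gamma_1\le\kappa$, we also have
\begin{equation}\label{EqSup}
\alpha\,p(y)\le\kappa\int\big(p(z)\wedge p(y)\big)\,dz\le\kappa .
\end{equation}
Let $\nu^y$ be the law of the chain started at $y$, just after its first accepted move. For all $k\ge0$,
\begin{equation}\label{EqDom}
\nu^y\P^k\le\frac{\kappa}{\alpha\,p(y)}\,\mu,\qquad \nu^y\P^k(dz)\le\frac\kappa\alpha\,dz .
\end{equation}
Both bounds hold for $k=0$, because $\nu^y$ has density $\big(1\wedge \frac{p(z)}{p(y)}\big)\gamma_1(z-y)/a(y)$. The first persists by stationarity. The second persists because one step turns a Lebesgue density bounded by $b$ into one bounded by $\kappa+(1-\alpha)b$.

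\subsection{A Lyapunov Function from Optimal Transport}\label{SecLyap}

The point of the first lemma is that one function $V$ serves for all the convex sets $A$ at once.

\begin{lemma}\label{LemDrift}
Let $D'\subset D$ be bounded convex sets of positive volume, with $\ell_D\ge\beta>0$ on $D'$. Let $g\ge0$ be bounded, with Lebesgue $L^2$ norm $0<\|g\|_2<\infty$. There is a convex function $\psi$, all of whose subgradients lie in the closure of $D'$, such that $V(x)=|x|^2/2-\psi(x)$ satisfies
\begin{equation}\label{EqDrift}
G_A(V+\log g)(x)\le V(x)+\log\frac{2\|g\|_2}{\beta\,|D'|^{1/2}}
\end{equation}
for every $x\in\R^d$ and every convex $A\supset D$ with $\inf_Ag>0$.
\end{lemma}

\begin{proof}
Let $M=\sup_{s>0}S_sg$. This function is positive and bounded, and
\begin{equation}\label{EqMax}
\|M\|_2\le2\|g\|_2 .
\end{equation}
We recall Rota's argument \cite{rota} for \eqref{EqMax}. For a Brownian motion $Z$ started at $y$, the process $S_{T-u}g(Z_u)$, $0\le u\le T$, is a martingale. Apply Doob's $L^2$ inequality, integrate over $y$, and reverse time. This gives $\int\E_z[\sup_{s\le T}S_sg(Z_s)^2]\,dz\le4\|g\|_2^2$. Now use $S_{2s}g(z)=\E_z[S_sg(Z_s)]$ and let $T\to\infty$.

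Take $\psi$ from (F3) with $m=M^2/\|M\|_2^2$. Since $\nabla\psi\in D'$ almost everywhere and $D'$ is convex, all subgradients of $\psi$ lie in the closure of $D'$. A positive definite matrix $N$ satisfies $d-\operatorname{tr}N\le-\log\det N$. Hence, in the sense of distributions,
\begin{equation}\label{EqLap}
\tfrac12\Delta V\le-\tfrac12\log(|D'|\,m)\le-\log M+\log\frac{2\|g\|_2}{|D'|^{1/2}} .
\end{equation}
Both $V$ and $\log M$ grow at most quadratically, the latter because $S_1g\le M\le\sup g$. So \eqref{EqLap} may be tested against non-negative Schwartz functions.

Fix $A$ and $x$. For $0<s<1$ set
\[
h_s=S_{1-s}\1_A,\qquad \pi_s(z)=\frac{\gamma_s(z-x)\,h_s(z)}{\ell_A(x)} .
\]
Each $\pi_s$ is a Schwartz probability density. From $\partial_s\gamma_s=\frac12\Delta\gamma_s$ and $\partial_sh_s=-\frac12\Delta h_s$ we obtain $\partial_s\pi_s=\frac12\Delta\pi_s-\operatorname{div}(\pi_s\nabla\log h_s)$. Therefore
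\begin{equation}\label{EqDeriv}
\frac d{ds}\int V\pi_s=\tfrac12\langle\Delta V,\pi_s\rangle+\int\big\langle z-\nabla\psi(z),\nabla\log h_s(z)\big\rangle\,\pi_s(z)\,dz .
\end{equation}

Let $y\in D'$. By convexity, $y+\xi\in D$ implies $y+\sqrt{1-s}\,\xi\in D$, so $h_s(y)\ge\ell_D(y)\ge\beta$. By (F1), $\log h_s$ is concave. Taking $y=\nabla\psi(z)$, we get for almost every $z$
\[
\big\langle z-\nabla\psi(z),\nabla\log h_s(z)\big\rangle\le\log h_s(z)-\log h_s(\nabla\psi(z))\le\log h_s(z)-\log\beta .
\]
Inserting this and \eqref{EqLap} into \eqref{EqDeriv} gives
\begin{equation}\label{EqDeriv2}
\frac d{ds}\int V\pi_s\le-\int\pi_s\log\frac M{h_s}+\log\frac{2\|g\|_2}{\beta\,|D'|^{1/2}} .
\end{equation}
Since $M\ge S_{1-s}(g\1_A)$, Jensen's inequality and the semigroup property give
\[
\int\pi_s\log\frac M{h_s}\ge\int\pi_s\,\frac{S_{1-s}(\1_A\log g)}{h_s}=\frac{S_1(\1_A\log g)(x)}{\ell_A(x)}=G_A(\log g)(x).
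\]
Finally, $\int V\pi_s$ tends to $V(x)$ as $s\to0$ and to $G_AV(x)$ as $s\to1$. Integrating \eqref{EqDeriv2} over $(0,1)$ proves \eqref{EqDrift}.
\end{proof}

We deduce that the chain leaves a thin shell quickly, whatever the values of $p$ in the shell. This takes the place of the monotone coupling in \cite{js}. From now on, $\theta=\alpha/20$.

\begin{lemma}\label{LemShell}
Let $0\le r<s=\alpha t/2$. Suppose that $K_r$ has diameter at most $R$ and that $0<|K_r|\le(1+\theta^2)|K_t|$. Let
\[
\zeta=\min\{k\ge0:X_k\in K_s\text{ or }T_k<r\}.
\]
Then $\E_y[\zeta]\le2R^2/\alpha^2$ for every $y\in K_r$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{LemDrift} with $D'=K_t$, $D=K_s$ and $g=\1_{K_r\setminus K_s}+\theta\1_{K_s}$. By \eqref{EqLocal} we may take $\beta=\alpha/2=10\theta$. Since $\|g\|_2^2\le3\theta^2|K_t|$, the last term of \eqref{EqDrift} is at most $\log(\sqrt3/5)<-1$.

If $z,z'\in K_r$ and $w$ is a subgradient of $\psi$ at $z$, then
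\[
V(z')-V(z)\le\tfrac12|z'-w|^2-\tfrac12|z-w|^2\le R^2/2 .
\]
So, by adding a constant to $V+\log g$, we obtain a function $U$ on $K_r$ with
\[
1\le U\le1+R^2/2+\log(1/\theta)\le2R^2/\alpha .
\]
Let $z\in K_r\setminus K_s$ and $r\le u<p(z)$. Then $K_s\subset K_u\subset K_r$ and $\log g(z)=0$, so
\begin{equation}\label{EqU}
G_{K_u}U(z)\le U(z)-1 .
\end{equation}

Let $Y_k=U(X_k)$ if $T_0,\dots,T_{k-1}\ge r$, and $Y_k=0$ otherwise. In the first case $X_k\in K_r$, so this is well defined. Call time $k$ \emph{active} if $T_0,\dots,T_{k-1}\ge r$ and $X_0,\dots,X_k\notin K_s$. The active times form an initial segment that contains every $k<\zeta$.

At an active time there are three cases. If $T_k<r$, then $Y$ falls by at least $1$. If $T_k\ge r$ and the proposal is accepted, then $Y$ falls by at least $1$ in conditional mean, by \eqref{EqU}. Otherwise $Y$ is unchanged. The first two cases have total probability at least $a(X_k)\ge\alpha$. Since $Y\ge0$, the expected number of active times is at most $Y_0/\alpha\le2R^2/\alpha^2$.
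\end{proof}

\subsection{Mixing: From an Arbitrary Point to a Slowly Varying Density}\label{SecCold}

Let $\Theta=K_{t_0}$ have diameter at most $R$, where $0\le t_0<\frac\alpha2\sup p$. The supremum is finite by \eqref{EqSup}. Put $\Omega=2\kappa|\Theta|/\alpha$. By \eqref{EqLocal}, $\kappa|K_s|\ge\alpha/2$ whenever $s<\frac\alpha2\sup p$. Hence
\begin{equation}\label{EqVol}
|\Theta|/\Omega\le|K_s|\le|\Theta|\qquad\text{for }t_0\le s<\tfrac\alpha2\sup p .
\end{equation}
Also $|\Theta|\le R^d$, and $\kappa e^{-R^2/2}|\Theta|\le\ell_\Theta\le1$ on $\Theta$. Therefore $1\le\Omega\le e^W$.

By \eqref{EqDom}, $\delta_y\P^k\le\delta_y+\frac{\kappa}{\alpha p(y)}\mu$. Given $X_k$, the event $T_k\le s$ has probability at most $s/p(X_k)$. It follows that the chain rarely falls far below its initial height:
\begin{equation}\label{EqBack}
\Pr_y[X_k\in\Theta,\ T_k\le s]\le\frac s{p(y)}+\frac{\kappa|\Theta|\,s}{\alpha\,p(y)}\le\frac{2\Omega s}{p(y)} .
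\end{equation}

The next lemma says that $\log p(X_k)$ is almost always near one of a few values.

\begin{lemma}\label{LemHeights}
Let $\Theta$ be as above, $n\ge1$ and $\Lambda=\log(20\Omega n^2/\alpha)$. There is a set $\Gamma\subset\R$ of at most $CW/\alpha^2$ points such that, for every initial law,
\[
\sum_{k=0}^{n-1}\Pr\big[X_k\in\Theta,\ \dist(\log p(X_k),\Gamma)>\Lambda\big]\le C\alpha^{-4}WR^2 .
\]
\end{lemma}

\begin{proof}
Let $u^*=\log(\frac\alpha2\sup p)$. Partition $(\log t_0,u^*)$ into intervals according to the integer part of the monotone function
\[
u\mapsto\frac{\log(|\Theta|/|K_{e^u}|)}{\log(1+\theta^2)} .
\]
By \eqref{EqVol} there are at most $CW/\alpha^2$ intervals. Let $\Gamma$ be the set of their finite endpoints; it contains $u^*$. For an interval with endpoints $-\infty\le b\le b'$, call $\{y:b+\Lambda<\log p(y)<b'-\Lambda\}$ its \emph{core}.

We have $\log p\le u^*+\log(2/\alpha)\le u^*+\Lambda$ everywhere. So every $y\in\Theta$ with $\dist(\log p(y),\Gamma)>\Lambda$ lies in a core. It is enough to show that each core receives at most $2R^2/\alpha^2+1$ visits in expectation before time $n$. By the strong Markov property, we may start at a point $y$ of that core.

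Put $r=e^b$, $t=e^{b'-1}$ and $s=\alpha t/2$. Since $\Lambda>1+\log(2/\alpha)$, we have $r<s$, and the core lies in $K_r\setminus K_s$. The set $K_r\subset\Theta$ is the increasing union of the sets $K_{e^u}$ as $u\downarrow b$, so $|K_r|\le(1+\theta^2)|K_t|$. Lemma \ref{LemShell} applies, and the visits before time $\zeta$ contribute at most $2R^2/\alpha^2$.

It remains to count visits at times $\zeta\le k<n$. Note that $X_\zeta\in K_r\subset\Theta$. By \eqref{EqBack}, the event $\{\zeta<n,\ T_\zeta<r\}$ has probability at most $2n\Omega e^{-\Lambda}$. It contributes at most $2n^2\Omega e^{-\Lambda}\le1/10$.

In the remaining case $p(X_\zeta)>s$. A visit to the core at time $k$ forces $T_k\le e^{b'-\Lambda}$. By \eqref{EqBack}, applied from $X_\zeta$, such visits contribute at most
\[
n\cdot\frac{2\Omega e^{b'-\Lambda}}{s}=\frac{4en\Omega e^{-\Lambda}}{\alpha}\le\frac e5 .
\]
Since $1/10+e/5<1$, the proof is complete.
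\end{proof}

We now run an entropy dissipation argument in which only these few heights are charged. For a signed measure, $\|\cdot\|_1$ denotes the total mass of its absolute value.

\begin{lemma}\label{LemEnergy}
Under the hypotheses of Theorem \ref{ThmCond}, suppose that $n>2/\alpha^2$. There is a function $\phi\ge0$ with $\int\phi^2d\mu\le1$ and $\phi^2\le\kappa/(\alpha p(x))$ such that
\[
\|\bar\nu_n-\phi^2\mu\|_1\le\frac{CWR^2}{\alpha^4n},\qquad
\cE(\phi)\le\frac{CW(W+\log n)}{\alpha^2n}.
\]
\end{lemma}

\begin{proof}
First, $t_0<\alpha p(x)/2$. Otherwise $p\wedge t_0\ge\frac\alpha2\,(p\wedge p(x))$, and \eqref{EqSup} gives $\int p\wedge t_0\ge\alpha^2p(x)/2$, contradicting \eqref{EqTail}. So Lemma \ref{LemHeights} applies to $\Theta$.

Let $f_k$ be the density of $\nu^x\P^k$ with respect to $\mu$, and put $f=\frac1n\sum_{k<n}f_k$. The first accepted move takes at most $1/\alpha$ steps in expectation, so
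\begin{equation}\label{EqShift}
\|\bar\nu_n-f\mu\|_1\le\frac2{\alpha n}.
\end{equation}
By \eqref{EqDom}, $f\le\kappa/(\alpha p(x))$ and $fp\,|\Theta|\le\Omega$.

Call $y$ \emph{good} if $y\in\Theta$, $f(y)p(y)|\Theta|\ge1/n$ and $\dist(\log p(y),\Gamma)\le\Lambda$. Under $f\mu$, the complement of $\Theta$ has mass at most $1/(\alpha n)$, by \eqref{EqTail}. The points of $\Theta$ that fail the second condition have mass at most $1/n$. Those that fail the third are controlled by Lemma \ref{LemHeights}. Hence
\begin{equation}\label{EqBad}
\int_{\{y\text{ not good}\}}f\,d\mu\le\frac{CWR^2}{\alpha^4n}.
\end{equation}
At a good point, $\log(fp\,|\Theta|)\in[-\Lambda,\Lambda]$. So $\log f$ lies in
\[
\Sigma=\bigcup_{u\in\Gamma}\big[-u-\log|\Theta|-2\Lambda,\ -u-\log|\Theta|+2\Lambda\big].
\]

Define $\Psi(0)=0$ and
\[
\Psi(z)=\sqrt z\,\big(1-\dist(\log z,\Sigma)\big)_+,\qquad \chi(z)=\int_0^z\Psi'(w)^2\,dw,\qquad \phi=\Psi(f).
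\]
Then $\phi^2\le f$, with equality at good points. Together with \eqref{EqShift} and \eqref{EqBad}, this proves every claim except the bound on $\cE(\phi)$.

For almost every $z$ we have $\Psi'(z)^2\le\frac9{4z}\1\{\dist(\log z,\Sigma)<1\}$. Therefore
\[
0\le\chi\le\tfrac94\,(4\Lambda+2)\,\#\Gamma\le C\alpha^{-2}W(W+\log n).
\]
By Cauchy--Schwarz, as in the Stroock--Varopoulos inequality,
\[
(\Psi(z)-\Psi(z'))^2\le(z-z')(\chi(z)-\chi(z')).
\]
Reversibility gives $(I-\P)f=(f_0-f_n)/n$. It follows that
\[
\cE(\phi)\le\cE(f,\chi(f))=\frac1n\int(f_0-f_n)\,\chi(f)\,d\mu\le\frac{\sup\chi}n. \qedhere
\]
\end{proof}

\subsection{Mixing Within and Between Level Sets}\label{SecGap}

For bounded $\phi$ and $t>0$, let $m_t$ be the Lebesgue average of $\phi$ over $K_t$, with $m_t=0$ if $|K_t|=0$. Define
\[
\cD(\phi)=\int_0^\infty\!\!\int_{K_t}(\phi-m_t)^2\,dy\,dt,\qquad
\cE_A(\phi)=\frac12\int_A\int_A(\phi(y)-\phi(z))^2\gamma_1(y-z)\,dy\,dz .
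\]
Here $\cD$ is the Dirichlet form of the ideal slice sampler. Since $p(y)\wedge p(z)=\int_0^\infty\1_{K_t}(y)\1_{K_t}(z)\,dt$, we have $\cE(\phi)=\int_0^\infty\cE_{K_t}(\phi)\,dt$. The next lemma is a comparison in the style of \cite{ru,prsw}. Weighting by $\ell_A$ is the ``speedy walk'' device of \cite{kls97}.

\begin{lemma}\label{LemSlice}
If $K_{t_0}$ has diameter at most $R$, then for every bounded $\phi$,
\[
\cE(\phi)\le\cD(\phi)\le\frac{CR^2}{\alpha^2}\,\cE(\phi)+\frac2\alpha\int\phi^2\,(p\wedge t_0)\,dy .
\]
\end{lemma}

\begin{proof}
The Gaussian kernel is positive definite and $\ell_{K_t}\le1$. So $\cE_{K_t}(\phi)=\cE_{K_t}(\phi-m_t)\le\int_{K_t}(\phi-m_t)^2$, which gives the first inequality.

Let $A$ be convex, with positive volume and diameter at most $R$. Put $h=G_A\phi$, and let $Z$ have law $N(y,I)$ conditioned on $A$. Differentiating in $y$ gives
\[
\nabla h(y)=\Cov(\phi(Z),Z),\qquad\nabla^2\log\ell_A(y)=\Cov(Z)-I.
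\]
By (F1), $\Cov(Z)\preceq I$, and so $|\nabla h(y)|^2\le\Var\phi(Z)$. Since
\[
(\phi(y)-h(y))^2+\Var\phi(Z)=\E\big[(\phi(Z)-\phi(y))^2\big],
\]
we obtain $\int_A[(\phi-h)^2+|\nabla h|^2]\,\ell_A\le2\cE_A(\phi)$. Apply (F2) to $h$ and the log-concave weight $\ell_A\1_A$. There is then a constant $b_A$ with
\[
\int_A(\phi-b_A)^2\ell_A\le CR^2\,\cE_A(\phi).
\]
For $t>2t_0/\alpha$ with $|K_t|>0$, take $A=K_{\alpha t/2}\subset K_{t_0}$. By \eqref{EqLocal},
\[
\int_{K_t}(\phi-m_t)^2\le\int_{K_t}(\phi-b_A)^2\le\frac{CR^2}\alpha\,\cE_{K_{\alpha t/2}}(\phi).
\]
Integrating over these $t$ gives at most $CR^2\alpha^{-2}\cE(\phi)$. The values $t\le2t_0/\alpha$ contribute at most $\int\phi^2\,(p\wedge\frac{2t_0}\alpha)\le\frac2\alpha\int\phi^2\,(p\wedge t_0)$.
\end{proof}

\begin{lemma}\label{LemBarrier}
Every bounded $\phi$ satisfies $\Var_\mu(\phi)\le4H\,\cD(\phi)$. Every bounded Lipschitz $g$ satisfies $\cD(g(\log v))\le4\,\E[g'(\log v(X))^2]$, where $X\sim\mu$.
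\end{lemma}

\begin{proof}
For a bounded function $F$ on $(0,|K_0|)$, put $\bar F(w)=\frac1w\int_0^wF$, so that $F-\bar F=w\bar F'$. For every $b$,
\[
\int_0^b\big(F(w)-\bar F(b)\big)^2dw=\int_0^b\big(F(w)-\bar F(w)\big)^2dw,
\]
because both sides vanish at $0$ and have derivative $(F(b)-\bar F(b))^2$. Taking $b=|K_t|$ and integrating over $t$ gives
\begin{equation}\label{EqOneDim}
\cD(F\circ v)=\int(F-\bar F)^2p^*\,dw=\int w^2\bar F'(w)^2p^*(w)\,dw .
\end{equation}
The function $s\mapsto\bar F(e^s)$ is bounded and Lipschitz. By the definition of $H$ and \eqref{EqOneDim}, $\Var_\mu(\bar F\circ v)\le H\,\cD(F\circ v)$. Writing $F=(F-\bar F)+\bar F$ and using $H\ge1$, we get
\[
\Var_\mu(F\circ v)\le(2+2H)\,\cD(F\circ v)\le4H\,\cD(F\circ v).
\]
For general $\phi$, write $\phi=F\circ v+\phi^\perp$, where $F\circ v=\E_\mu[\phi\mid v]$. Since $p$ and the indicators $\1_{K_t}$ are functions of $v$, adding $\phi^\perp$ increases both $\Var_\mu$ and $\cD$ by exactly $\int(\phi^\perp)^2d\mu$. This proves the first claim.

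For the second, let $F(w)=g(\log w)$. Integration by parts gives $F(w)-\bar F(w)=\frac1w\int_0^wg'(\log z)\,dz$. Hardy's inequality then gives $\int_0^b(F-\bar F)^2\le4\int_0^bg'(\log w)^2dw$. Take $b=|K_t|$, integrate over $t$, and use \eqref{EqOneDim}.
\end{proof}

\subsection{Proofs of Theorems \ref{ThmMain} and \ref{ThmCond}}\label{SecFinal}

We use the following observation twice. If a nonzero finite measure is within $\delta$ of a probability measure in $\|\cdot\|_1$, then its normalization is within $2\delta$ in $\|\cdot\|_1$, and so within $\delta$ in total variation.

\begin{proof}[Proof of Theorem \ref{ThmCond}]
We may assume that $\eta_n$ is below a small universal constant, since otherwise all three claims are trivial. Then $n>2/\alpha^2$. Take $\phi$ from Lemma \ref{LemEnergy}. By that lemma, Lemma \ref{LemSlice} and \eqref{EqTail},
\[
\|\bar\nu_n-\phi^2\mu\|_1\le C\eta_n^2,\qquad\cD(\phi)\le C\eta_n^2+\frac{2\kappa}{\alpha^2n}\le C\eta_n^2 .
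\]
The function $\hat p(y)=\int_0^{p(y)}m_t^2\,dt$ is a non-decreasing function of $p(y)$. By Jensen's inequality, $\int\hat p\le\int\phi^2d\mu\le1$. By Cauchy--Schwarz,
\[
\int|\phi^2p-\hat p|\le\int_0^\infty\!\!\int_{K_t}|\phi-m_t|\,(\phi+m_t)\,dy\,dt\le2\sqrt{\cD(\phi)}\le C\eta_n .
\]
Normalizing $\hat p$ gives $\tilde\mu$ and proves part 1.

The densities of $\tilde\mu$ and $\mu$ are both functions of $p$, so $\|\tilde\mu-\mu\|_{\TV}=\|p_\#\tilde\mu-p_\#\mu\|_{\TV}$. Part 2 now follows from part 1 and the triangle inequality.

Finally, $\int|\phi^2-\mu(\phi)^2|\,d\mu\le2\sqrt{\Var_\mu(\phi)}$, and hence
\begin{equation}\label{EqTV}
\|\bar\nu_n-\mu\|_{\TV}\le\|\bar\nu_n-\phi^2\mu\|_1+2\sqrt{\Var_\mu(\phi)} .
\end{equation}
Lemma \ref{LemBarrier} gives $\Var_\mu(\phi)\le CH\eta_n^2$, which proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
\emph{Upper bounds.} Take $t_0=0$ and $\Theta=K_0$. Lemmas \ref{LemSlice} and \ref{LemBarrier} give
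\begin{equation}\label{EqRel}
\trel\le C\alpha^{-2}R^2H .
\end{equation}
Since $\cE\le\cD\le\Var_\mu$, the operator $\P$ is positive semidefinite and $\trel\ge1$.

We also need a crude bound on $\trel$. By \eqref{EqSup}, $|\Theta|\sup p\le\Omega\le e^W$. Therefore
\[
\cD(\phi)=\frac12\iint(\phi(y)-\phi(z))^2\int_0^{p(y)\wedge p(z)}\frac{dt}{|K_t|}\,dy\,dz\ge\frac{\Var_\mu(\phi)}{|\Theta|\sup p}\ge e^{-W}\Var_\mu(\phi).
\]
With Lemma \ref{LemSlice} this gives $\trel\le Ce^{3W}$.

Let $n=\lceil C_1(\alpha^{-2}W^2\trel+\alpha^{-4}WR^2)\rceil$, where $C_1$ is a large universal constant. By the crude bound, $\log n\le\log C_1+CW$. Apply Lemma \ref{LemEnergy} and \eqref{EqTV}, with $\Var_\mu(\phi)\le\trel\,\cE(\phi)$. For every starting point $x$,
\[
\|\bar\nu_n-\mu\|_{\TV}\le\frac C{C_1}+C\sqrt{\frac{1+\log C_1}{C_1}}\le0.01 .
\]
The set $\Theta'=\{p\ge1/(100|\Theta|)\}$ has $\mu(\Theta')\ge0.99$. So $\bar\nu_n(\Theta')\ge0.98$, and the chain visits $\Theta'$ before time $n$ with probability at least $0.98$.

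Now start at $y\in\Theta'$. With probability at least $0.99$, the first accepted move occurs within $100/\alpha$ steps. Its destination is independent of its time and has law $\nu^y$. By \eqref{EqDom}, $\nu^y\le50e^W\mu$. Since $\P$ is positive semidefinite,
\[
\|\nu^y\P^k-\mu\|_{\TV}\le(1-1/\trel)^k\sqrt{50e^W}.
\]
Thus $\|\delta_y\P^k-\mu\|_{\TV}\le0.02$ for all $k\ge n'=\lceil100/\alpha+CW\trel\rceil$. The strong Markov property gives $\tau\le n+n'$, which proves \eqref{EqMainRel}. Inserting \eqref{EqRel} gives the upper bound in \eqref{EqMain}. Since $W\le2B^2$, it follows that $\tau\le CB^{11}$.

\emph{Lower bounds.} The chain is still at $x$ after $\tau$ steps with probability at least $(1-a(x))^\tau\ge1-\tau a(x)$. Since $\mu$ has no atoms, $\tau\ge3/(4\alpha)$.

Let $x,y\in K_0$ be at distance $l$. In any fixed direction, each step has expected absolute displacement at most $1$. So a chain started at either point reaches the far side of the bisecting hyperplane by time $\tau$ with probability at most $2\tau/l$. Hence
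\[
\tfrac12\ge\|\delta_x\P^\tau-\delta_y\P^\tau\|_{\TV}\ge1-4\tau/l .
\]
This gives $\tau\ge L/8$, and so $\tau\ge R/8$ because $\tau\ge1$.

Finally, $\P^\tau$ at least halves the oscillation of every bounded function. So $\|\P^{k\tau}\phi\|_{L^2(\mu)}=O(2^{-k})$ for every bounded $\phi$ of mean zero. By the spectral theorem, $1/\trel\ge1-2^{-1/\tau}\ge1/(2\tau)$. For $\phi=g(\log v)$ with $g$ bounded and Lipschitz, Lemmas \ref{LemSlice} and \ref{LemBarrier} give
\[
\Var_\mu(\phi)\le\trel\,\cE(\phi)\le\trel\,\cD(\phi)\le4\trel\,\E\big[g'(\log v(X))^2\big].
\]
Therefore $H\le4\trel\le8\tau$.
\end{proof}

\end{document}
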